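# Sharp Generalization Bounds for Dynamic Weighting in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic weighting methods for multi-objective learning (MOL) reweight the objectives at each step so that the update conflicts with none of them. Chen, Fernando, Ying and Chen analyzed one such method, MoDo, through algorithmic stability. For strongly convex objectives they obtained the optimal $O(n^{-1/2})$ population risk when the weights are almost frozen, but only $O(n^{-1/6})$ when the weights are free to avoid conflicts. We show that this loss of rate does not occur. For $M$ smooth, strongly convex objectives with condition number $\kappa$, *every* dynamic weighting algorithm has generalization error $O(\kappa\sqrt{\log(2M)/n})$. The weights may depend on the data arbitrarily, and the bound involves neither the dimension nor the number of iterations. For $M>\kappa^3$ it is sharp in $\kappa$, $M$ and $n$ simultaneously. Consequently, MoDo attains the optimal population risk while tracking the conflict-avoidant weights to any prescribed accuracy. The proof replaces stability by an inequality for the Gaussian width of the set of models that gradient steps can reach. We also treat convex and nonconvex objectives.

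**Keywords:** multi-objective optimization, generalization, Gaussian width, Pareto stationarity, gradient conflict

## 1. Introduction

Multi-task learning, and learning under fairness or safety requirements, ask a single model to do well on several losses. Given a sample $S=(z_1,\dots,z_n)$ and losses $f_{z,1},\dots,f_{z,M}:\mathbb R^d\to\mathbb R$, the empirical MOL problem is

$$\min_{x\in\mathbb R^d}\ F_S(x):=[f_{S,1}(x),\dots,f_{S,M}(x)],\qquad f_{S,m}:=\frac1n\sum_{i=1}^n f_{z_i,m}.$$

Static weighting minimizes a fixed average of the objectives. The multi-gradient descent algorithm, MGDA (Fliege and Svaiter, 2000; Désidéri, 2012), instead recomputes the weights at each step. It thereby follows a *conflict-avoidant* (CA) direction, along which all objectives decrease.

Chen, Fernando, Ying and Chen (2024), cited below as [CFYC], gave the first algorithm-dependent generalization analysis of such a method. Their algorithm, MoDo, runs for $T$ iterations and moves the weights with a step size $\gamma$. In the strongly convex (SC) case, their Theorem 3.2 bounds the generalization error by $O(n^{-1/2})$, provided that $\gamma=O(1/T)$. Their CA guarantees require $\gamma T\to\infty$, and in that regime their generalization bound is $O(\sqrt{T/n})$. This tension underlies their three-way trade-off among optimization, generalization and conflict avoidance. It leads to our first question.

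> **Q1:** Does conflict avoidance really prevent the $O(n^{-1/2})$ population risk?

It does not. We remove the restriction on $\gamma$ altogether (Theorem 3.1). We deduce that in the SC case MoDo achieves the optimal population risk together with vanishing CA distance (Theorem 3.4). The argument never uses the rule by which MoDo selects its weights, so one can ask for more.

> **Q2:** How much can any rule for selecting the weights overfit?

With gradients bounded by $G$, the answer is at most of order $\kappa G\sqrt{\log(2M)/n}$. A lower bound shows that none of these factors can be improved in general (Theorem 3.2). Table 1 compares the results.

| Setting | Quantity | [CFYC] | This paper |
|---|---|---|---|
| SC, MoDo, $\gamma=O(1/T)$ | generalization | $n^{-1/2}$ | $n^{-1/2}$ |
| SC, MoDo, any $\gamma$ | generalization | $\sqrt{T/n}$ | $n^{-1/2}$ |
| SC, MoDo, vanishing CA distance | population risk | $n^{-1/6}$ at best | $n^{-1/2}$ |
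| SC, arbitrary weights | generalization | none | $\kappa\sqrt{\log(2M)/n}$ |
| Convex, arbitrary weights, step $\alpha$ | generalization | none | $(1+\alpha T)\sqrt{\log(2M)/n}$ |
| Nonconvex, Lipschitz, MoDo | generalization | $\sqrt{T/n}$ | $T/n+n^{-1/2}$ |

*Table 1: Upper bounds, with undisplayed problem parameters held fixed. Results of [CFYC] are numbered as in their arXiv version throughout.*

**Technical challenges.**

- **C1) Stability is unavailable.** An arbitrary rule can switch from one objective to another when a single sample changes. We therefore control all models that some weight sequence can reach.
- **C2) The reachable set is hard to cover.** Counting trajectories, as Park et al. (2022) do for SGD, loses a factor $\alpha^{-1/2}$, and we need $\alpha$ of order $1/n$ or smaller. We show that one step increases the Gaussian width by only $O(\alpha G\sqrt{\log(2M)})$ (Lemma 3.2). Since this is linear in $\alpha$, the contraction from strong convexity absorbs it at every step size.
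- **C3) The reachable set depends on the sample.** We enclose it in a set that is symmetric in the sample and a ghost sample. The enclosure is a Minkowski average over the mini-batch, which avoids any factor $\log n$.

## 2. Problem Formulation and Target of Analysis

This section introduces the assumptions, the error measures and the class of algorithms.

### 2.1 Preliminaries

The samples are i.i.d. from a distribution $\mathcal D$. The population objectives are $f_m=\mathbb E_z f_{z,m}$, and $F=[f_1,\dots,f_M]$. The matrices $\nabla F(x),\nabla F_S(x),\nabla F_z(x)\in\mathbb R^{d\times M}$ have the individual gradients as columns. We write $\Delta^M$ for the probability simplex and fix an initial model $x_0$. The letters $C,c$ denote positive absolute constants.

**Assumption 1.** Every $\nabla f_{z,m}$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** Every $f_{z,m}-\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le L$. The SC case is $\mu>0$, and then $\kappa:=L/\mu$.

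**Assumption 3.** There is a closed convex set $\mathcal X\ni x_0$ such that, for all $x\in\mathcal X$ and all $z,m$,
$$x-L^{-1}\nabla f_{z,m}(x)\in\mathcal X\qquad\text{and}\qquad\|\nabla f_{z,m}(x)\|\le G.$$

For Lipschitz objectives one takes $\mathcal X=\mathbb R^d$. In the SC case, Assumption 3 holds whenever $G_0:=\sup_{z,m}\|\nabla f_{z,m}(x_0)\|$ is finite. Indeed, each map $x\mapsto x-L^{-1}\nabla f_{z,m}(x)$ is a $(1-1/\kappa)$-contraction, so the ball of radius $G_0/\mu$ about $x_0$ works with $G=(1+\kappa)G_0$.

Finiteness of $G_0$ is equivalent to the uniform bound on minimizers used in [CFYC, Lemmas B.3–B.4]. Those lemmas provide a ball on which $G$ is their constant $\ell_f$. Our SC setting is thus the same as theirs.

### 2.2 Target of analysis and error decomposition

Following [CFYC], the Pareto stationarity (PS) population risk, optimization error and generalization error are

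$$R_{\rm pop}(x)=\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|,\qquad R_{\rm opt}(x)=\min_{\lambda\in\Delta^M}\|\nabla F_S(x)\lambda\|,\qquad R_{\rm gen}=R_{\rm pop}-R_{\rm opt}.$$

The triangle inequality gives

$$|R_{\rm gen}(x)|\le\max_{\lambda\in\Delta^M}\|(\nabla F(x)-\nabla F_S(x))\lambda\|=\max_m\|\nabla f_m(x)-\nabla f_{S,m}(x)\|=:\operatorname{gap}_S(x).\tag{2.1}$$

The CA direction $d_S(x)$ is minus the shortest vector in $\{\nabla F_S(x)\lambda:\lambda\in\Delta^M\}$. For $\rho>0$, the CA weight $\lambda^*_\rho(x)$ is the minimizer of $\|\nabla F_S(x)\lambda\|^2+\rho\|\lambda\|^2$ over $\Delta^M$. If an algorithm uses the weight $\lambda_{t+1}$ at the model $x_t$, its CA distances are

$$\mathcal E_{\rm ca}(t)=\mathbb E_A\|\nabla F_S(x_t)\lambda_{t+1}+d_S(x_t)\|^2,\qquad\mathcal E_{\rm caw}(t)=\mathbb E_A\|\lambda_{t+1}-\lambda^*_\rho(x_t)\|^2.$$

Here $\mathbb E_A$ averages over the algorithm's randomness, given $S$. These are mean-square versions of the distances in [CFYC], with the direction compared to the unregularized one.

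### 2.3 Dynamic weighting algorithms

**Definition 2.1.** A *dynamic weighting algorithm* is a procedure whose iterates satisfy

$$x_{t+1}=x_t-\alpha_t\sum_{i=1}^n p_{t,i}\,\nabla F_{z_i}(x_t)\lambda_{t+1}.\tag{2.2}$$

The step sizes $\alpha_t\in(0,1/L]$ are deterministic. The sampling schedule $p=(p_t)_t$, with $p_t\in\Delta^n$, is independent of $S$. The weights $\lambda_t\in\Delta^M$ may be arbitrary functions of $S$, of the whole schedule, and of further randomness.

The schedule can describe full batches, mini-batches of any sizes, or reshuffling. Our main example is MoDo. At iteration $t$ it draws $z_{t,1},z_{t,2},z_{t,3}$ independently and uniformly from $S$, and sets

$$\lambda_{t+1}=\Pi_{\Delta^M}\Big(\lambda_t-\gamma\big(\nabla F_{z_{t,1}}(x_t)^\top\nabla F_{z_{t,2}}(x_t)+\rho I\big)\lambda_t\Big),\qquad x_{t+1}=x_t-\alpha\nabla F_{z_{t,3}}(x_t)\lambda_{t+1},$$

starting from a fixed $\lambda_0$. Here $\Pi$ is Euclidean projection. Versions of MoDo that share samples between the two updates also satisfy Definition 2.1.

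Let $\mathcal K_T$ be the set of all $x_T$ produced by (2.2) as $\lambda_1,\dots,\lambda_T$ range over $\Delta^M$, with $S$ and $p$ fixed. We will bound

$$\Gamma_T:=\max_{x\in\mathcal K_T}\operatorname{gap}_S(x).$$

By (2.1), $\Gamma_T$ dominates $|R_{\rm gen}(x_T)|$ for all weighting rules at once. The step sizes enter only through the *effective time*

$$\tau_0=0,\qquad\tau_{t+1}=(1-\alpha_t\mu)\tau_t+\alpha_t.$$

By induction, $\tau_T\le\min\{1/\mu,\ \sum_{t<T}\alpha_t\}$.

## 3. Generalization, Optimization and the Three-Way Trade-Off

Section 3.1 contains the generalization bounds. Section 3.2 recalls the optimization and CA estimates for MoDo, and Section 3.3 combines them.

### 3.1 Multi-objective generalization and Gaussian width

The Gaussian width of a bounded set $K\subset\mathbb R^d$ is $w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g\sim N(0,I_d)$. We first determine how gradient steps change it.

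The difficulty is that the maximizing point depends on $g$. For a general bounded vector $u(g)$, the inner product $\langle g,u(g)\rangle$ can be of order $\sqrt d$. The next lemma shows that monotonicity gives a dimension-free bound on one side.

**Lemma 3.1 (Monotone Gaussian selection).** Let $(y_j,u_j)$ be finitely many pairs of vectors such that $\|u_j\|\le B$ and $\langle y_j-y_k,u_j-u_k\rangle\ge0$ for all $j,k$. Let $J(g)$ be the smallest index maximizing $\langle g,y_j\rangle$. Then for every $\beta>0$,

$$\mathbb E\exp\big(-\beta\langle g,u_{J(g)}\rangle\big)\le\exp(\beta^2B^2/2).$$

*Proof.* We claim that $g\mapsto g+\beta u_{J(g)}$ is injective. Suppose that $g+\beta u_j=g'+\beta u_k$, with $j=J(g)$ and $k=J(g')$. Taking the inner product with $y_j-y_k$ gives

$$\langle g,y_j-y_k\rangle+\langle g',y_k-y_j\rangle+\beta\langle u_j-u_k,y_j-y_k\rangle=0.$$

All three terms are nonnegative, so all vanish. Hence $k$ is also a maximizer for $g$, and $j$ is also a maximizer for $g'$. The tie-breaking rule forces $j=k$, and so $g=g'$.

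With $C_j=\{g:J(g)=j\}$, the sets $C_j+\beta u_j$ are therefore disjoint. Writing $\varphi$ for the standard Gaussian density, we obtain

$$1\ge\sum_j\int_{C_j}\varphi(g+\beta u_j)\,dg=\mathbb E\exp\Big(-\beta\langle g,u_{J(g)}\rangle-\tfrac{\beta^2}2\|u_{J(g)}\|^2\Big).$$

The bound $\|u_j\|\le B$ finishes the proof. ∎

**Lemma 3.2 (Width after one step).** Let $h_1,\dots,h_N$ satisfy Assumptions 1 and 2, and let $\Phi_k(x)=x-\alpha\nabla h_k(x)$ with $0<\alpha\le1/L$. Let $K$ be a nonempty bounded set on which $\|\nabla h_k(x)-\mu(x-x_0)\|\le B$ for all $k$. Then each $\Phi_k$ is $(1-\alpha\mu)$-Lipschitz, and

$$w\Big(\bigcup_{k=1}^N\Phi_k(K)\Big)\le(1-\alpha\mu)\,w(K)+\alpha B\sqrt{2\log N}.$$

*Proof.* Width is translation invariant, so we take $x_0=0$. By monotone convergence along a countable dense subset, we may also take $K$ finite.

Put $U_k(x)=\nabla h_k(x)-\mu x$, so that $\Phi_k(x)=(1-\alpha\mu)x-\alpha U_k(x)$. For two points, denote the differences of $x$, $U_k$ and $\Phi_k$ by $\delta x$, $\delta U$ and $\delta\Phi$. The map $U_k$ is the gradient of a convex $(L-\mu)$-smooth function. Hence $\langle\delta x,\delta U\rangle\ge0$ and $\|\delta U\|^2\le(L-\mu)\langle\delta x,\delta U\rangle$ (Nesterov, 2004, Theorem 2.1.5). It follows that

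$$\langle\delta\Phi,\delta U\rangle=(1-\alpha\mu)\langle\delta x,\delta U\rangle-\alpha\|\delta U\|^2\ge(1-\alpha L)\langle\delta x,\delta U\rangle\ge0.\tag{3.1}$$

In particular $\|\delta\Phi\|^2\le(1-\alpha\mu)\langle\delta\Phi,\delta x\rangle$, which gives the Lipschitz bound.

By (3.1), Lemma 3.1 applies for each $k$ to the pairs $(\Phi_k(x),U_k(x))$, $x\in K$. Let $\hat x_k(g)$ be the selected maximizer of $\langle g,\Phi_k(x)\rangle$, and put $\xi_k=-\langle g,U_k(\hat x_k(g))\rangle$. Then

$$\max_{x\in K}\langle g,\Phi_k(x)\rangle=(1-\alpha\mu)\langle g,\hat x_k(g)\rangle+\alpha\xi_k\le(1-\alpha\mu)\max_{x\in K}\langle g,x\rangle+\alpha\xi_k.$$

Maximize over $k$ and take expectations. Jensen's inequality and Lemma 3.1 give

$$\mathbb E\max_k\xi_k\le\frac1\beta\log\sum_k\mathbb Ee^{\beta\xi_k}\le\frac{\log N}\beta+\frac{\beta B^2}2.$$

The infimum of the right side over $\beta>0$ is $B\sqrt{2\log N}$. ∎

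Iterating Lemma 3.2 leads to the main result.

> **Theorem 3.1 (Generalization of arbitrary dynamic weighting).** Suppose Assumptions 1–3 hold. For all $T\ge0$ and $q\ge1$,
> $$(\mathbb E\,\Gamma_T^q)^{1/q}\le\frac{CG}{\sqrt n}\Big((1+L\tau_T)\sqrt{\log(2M)}+\sqrt q\Big).\tag{3.2}$$
> In particular, in the SC case every dynamic weighting algorithm satisfies
> $$\mathbb E\,|R_{\rm gen}(x_T)|\le C\kappa G\sqrt{\frac{\log(2M)}n}.\tag{3.3}$$
> This includes MoDo with any $\alpha\le1/L$ and any $\gamma$, $\rho$ and $T$. If the sampling schedule may also depend on $S$, the same bounds hold with $\log(2nM)$ in place of $\log(2M)$.

The proof is in Appendix B.1. Markov's inequality with $q=\log(e/\delta)$ turns (3.2) into a bound that holds with probability $1-\delta$.

The next result shows that the factor $L\tau_T\sqrt{\log M}$ is necessary. The minimum with $1$ reflects the trivial bound $R_{\rm gen}\le G$ on $\mathcal X$.

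> **Theorem 3.2 (Matching lower bound).** Fix $G,L>0$, $\mu\in[0,L]$, and step sizes in $(0,1/L]$ such that $L\tau_T\ge4$ and $\mu\tau_T\le1/2$. Let $M\ge(L\tau_T)^3+1$ and $n\ge1$. There are a problem satisfying Assumptions 1–3 and a dynamic weighting algorithm with these step sizes for which
> $$\mathbb E\,R_{\rm gen}(x_T)\ge cG\min\Big\{1,\ L\tau_T\sqrt{\frac{\log M}n}\Big\}.$$

The proof is in Appendix B.2.

**Remark 1.** If $\kappa\ge8$, the step sizes can be chosen so that $L\tau_T=\kappa/2$. Theorem 3.2 then matches (3.3) whenever $M>\kappa^3$. With $\mu=0$ it matches the convex case of (3.2). The algorithm in the proof picks one weight vector from the data and never changes it. So varying the weights over time is no worse, in this worst case, than choosing them once.

Without convexity, the dependence on $T$ returns, though more mildly than in [CFYC, Theorem 3.1].

> **Theorem 3.3 (Generalization of MoDo in the nonconvex case).**
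>
> a) If $\|\nabla f_{z,m}\|\le G$ on $\mathbb R^d$, then for all $\alpha,\gamma,\rho$,
> $$\mathbb E\,|R_{\rm gen}(x_T)|\le\frac{6GT}n+CG\sqrt{\frac{\log(2M)}n}.$$
>
> b) For all $n,T,M\ge1$ and $\alpha,G>0$, there are $G$-Lipschitz, $(C/\alpha)$-smooth objectives on which MoDo has $\mathbb E\,R_{\rm gen}(x_T)\ge cG\min\{1,T/n\}$.

The proof is in Appendix B.3. Part a) is the standard compression argument, which Park et al. (2022, Corollary 2.2) use for function values. Part b) shows that the term $T/n$ is attained under the hypotheses of a).

### 3.2 Multi-objective CA distance and optimization error

The following estimates are essentially Theorems 3.4 and 3.5 of [CFYC]. Appendix C repeats their argument to obtain the exact form needed here.

**Lemma 3.3.** Suppose Assumptions 1–3 hold with $\mu>0$, and put $B_\rho=\sqrt MG^2+\rho$. For every $S$, MoDo with $\alpha\le1/L$, $\gamma>0$ and $\rho\ge0$ satisfies

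$$\frac1T\sum_{t<T}\mathbb E_A\|\nabla F_S(x_t)\lambda_t\|^2\le\frac{G^2}{2\mu\alpha T}+\frac{\alpha LG^2}2+\frac32\gamma B_\rho^2+\rho.\tag{3.4}$$

If $0<2\gamma\rho\le1$, then also, for every $t\ge0$,

$$\mathcal E_{\rm caw}(t)\le2e^{-2\gamma\rho t}+\frac{\gamma B_\rho^2}{2\rho}+\frac{3\sqrt MLG^2\alpha}{\gamma\rho^2}.\tag{3.5}$$

### 3.3 Optimization, generalization and conflict avoidance together

The bound (3.3) contains none of $\alpha,\gamma,\rho,T$. These parameters can therefore be tuned for optimization and conflict avoidance alone.

> **Theorem 3.4 (Optimal risk with conflict avoidance).** Suppose Assumptions 1–3 hold with $\mu>0$, and let $n\ge2$. Let $\hat t$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. Below, $O(\cdot)$ hides only $G,L,\mu,M$.
>
> a) With $T=n^2$, $\alpha=1/(Ln)$, $\gamma=1/n$ and $\rho=0$, MoDo satisfies
> $$\mathbb E\,R_{\rm pop}(x_{\hat t})=O(n^{-1/2}),\qquad\frac1T\sum_{t<T}\mathcal E_{\rm ca}(t)=O(n^{-1}).$$
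>
> b) Let $0<\varepsilon\le1/n$. With $\rho=\varepsilon$, $\gamma=\varepsilon^2$, $\alpha=\varepsilon^5/L$ and any $T\ge\varepsilon^{-6}$, MoDo satisfies
> $$\mathbb E\,R_{\rm pop}(x_{\hat t})\le C\kappa G\sqrt{\frac{\log(2M)}n}+O(\sqrt\varepsilon)=O(n^{-1/2}).$$
> Moreover, $\mathcal E_{\rm caw}(t)+\mathcal E_{\rm ca}(t)=O(\varepsilon)$ at every iteration $t\ge\varepsilon^{-3}\log(1/\varepsilon)$.

*Proof.* Write $Q_t=\nabla F_S(x_t)$, so that $R_{\rm opt}(x_t)\le\|Q_t\lambda_t\|$. The right side of (3.4) is $O(1/n)$ in a) and $O(\varepsilon)$ in b). Jensen's inequality and (3.3) give both risk bounds.

Since $-d_S(x_t)$ is the projection of the origin onto $Q_t\Delta^M$,

$$\|Q_t\lambda+d_S(x_t)\|^2\le\|Q_t\lambda\|^2-\|d_S(x_t)\|^2\qquad\text{for all }\lambda\in\Delta^M.\tag{3.6}$$

We also have $\|Q_t\|\le\sqrt MG$ and $\|\lambda_{t+1}-\lambda_t\|\le\gamma B_\rho$. Hence
$$\mathcal E_{\rm ca}(t)\le\mathbb E_A\|Q_t\lambda_{t+1}\|^2\le2\mathbb E_A\|Q_t\lambda_t\|^2+2MG^2\gamma^2B_\rho^2,$$
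and (3.4) completes a).

For b), the bound on $\mathcal E_{\rm caw}$ follows from (3.5). At $\lambda=\lambda_\rho^*(x_t)$, the right side of (3.6) is at most $\rho$, by the definition of $\lambda^*_\rho$. Thus $\mathcal E_{\rm ca}(t)\le2MG^2\mathcal E_{\rm caw}(t)+2\rho$. ∎

*Discussion of the trade-off.* The rate $n^{-1/2}$ is optimal for any method, since for $f_{z,m}(x)=(x-z)^2/2$ the risk $|x-\mathbb Ez|$ is the error of estimating a mean.

Part a) uses the same $n^2$ iterations as the SC result of [CFYC]. Its averaged CA distance is a weak criterion, however: by (3.6) it is small for any method whose mean updates become small.

Part b) is the stronger statement. It controls the weights at every iteration after a burn-in, and during the burn-in the model moves by only $O(\varepsilon^2\log(1/\varepsilon))$. In the SC case, more accurate conflict avoidance can therefore be bought with iterations alone, at no loss in the statistical rate.

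## 4. Application to Other MOL Algorithms

### 4.1 Algorithms that mix current gradients

Theorem 3.1 applies directly to full-batch MGDA, to SMG (Liu and Vicente, 2021) with any batch sizes, and to MoRe (Huang and Chen, 2026). No continuity of the weights as a function of the gradients is needed.

It also shows that conflict avoidance carries over from the sample to the population. We have $\langle\nabla f_{S,m}(x),d_S(x)\rangle\le-\|d_S(x)\|^2$ and $\|d_S(x)\|=R_{\rm opt}(x)$. Therefore

$$\max_m\langle\nabla f_m(x_t),d_S(x_t)\rangle\le-R_{\rm opt}(x_t)\big(R_{\rm opt}(x_t)-\Gamma_t\big).$$

The empirical CA direction is thus a descent direction for every population objective as long as $R_{\rm opt}(x_t)>\Gamma_t$.

### 4.2 Arbitrary algorithms

Momentum methods such as MoCo (Fernando et al., 2023) are not of the form (2.2). We cover them by controlling the whole empirical Pareto set. In the SC case, define

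$$x_{S,\lambda}=\arg\min_xF_S(x)\lambda,\qquad\Gamma_*=\sup_{\lambda\in\Delta^M}\operatorname{gap}_S(x_{S,\lambda}).$$

> **Theorem 4.1 (Generalization of the empirical Pareto set).** Suppose Assumptions 1–3 hold with $\mu>0$. For all $q\ge1$,
> $$(\mathbb E\,\Gamma_*^q)^{1/q}\le\frac{CG}{\sqrt n}\big(\kappa\sqrt{\log(2M)}+\sqrt q\big).$$
> For every $S$, every $x\in\mathbb R^d$ and every $\lambda\in\Delta^M$,
> $$R_{\rm pop}(x)\le\kappa R_{\rm opt}(x)+\Gamma_*,\qquad F(x_{S,\lambda})\lambda-\min_yF(y)\lambda\le\frac{\Gamma_*^2}{2\mu}.$$

*Proof.* Run (2.2) with full batches, step size $1/L$ and a constant weight $\lambda$. Strong convexity gives $\|x_0-x_{S,\lambda}\|\le G/\mu$, so contraction gives $\|x_T-x_{S,\lambda}\|\le(1-1/\kappa)^TG/\mu$. Since $\operatorname{gap}_S$ is $2L$-Lipschitz,
$$\Gamma_*\le\Gamma_T+2\kappa G(1-1/\kappa)^T.$$
Applying (3.2) and letting $T\to\infty$ proves the moment bound.

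Next, $\nabla F_S(x_{S,\lambda})\lambda=0$, so $\|\nabla F(x_{S,\lambda})\lambda\|\le\Gamma_*$. Strong convexity then gives the excess risk bound.

Finally, given $x$, choose $\lambda$ attaining $R_{\rm opt}(x)$. Then $\|x-x_{S,\lambda}\|\le R_{\rm opt}(x)/\mu$. By smoothness, $\|\nabla F(x)\lambda\|\le\Gamma_*+\kappa R_{\rm opt}(x)$. ∎

Hence any method that reaches optimization error $O(n^{-1/2})$ on SC objectives has population risk $O(n^{-1/2})$.

## 5. Related Works

We discuss three lines of work: dynamic weighting, generalization in MOL, and algorithm-dependent generalization bounds.

**Dynamic weighting.** Convergence and CA guarantees for stochastic versions of MGDA were developed by Liu and Vicente (2021), Fernando et al. (2023), Xiao et al. (2023), [CFYC] and Zhang et al. (2024). Chen (2026) and Huang and Chen (2026) recently obtained faster rates. These convergence results concern the objective from which the gradients are sampled. They apply to the population when every sample is fresh. When the data are reused, they need a generalization bound such as Theorem 3.1 or 4.1.

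**Generalization in MOL.** Cortes et al. (2020) and Súkeník and Lampert (2022) obtain bounds that are uniform over scalarizations, in terms of the complexity of the hypothesis class. Wegel et al. (2025) estimate Pareto sets in high dimension using parametric structure and regularization. To our knowledge, the bounds of [CFYC] were the best available for the PS generalization error of dynamic weighting. Their lower bounds concern stability rather than generalization, so they do not conflict with our results.

**Algorithm-dependent bounds.** The stability analysis of [CFYC] builds on Hardt et al. (2016) and Lei (2023). The closest precedent for our approach is Park et al. (2022), who cover the set of points reachable by SGD. For SC losses, their Theorem 2.1 bounds the gap in function values, uniformly over index sequences, at the rate $\log n/\sqrt{\alpha\mu n}$. This is vacuous at the step sizes of Theorem 3.4, whereas (3.3) does not depend on $\alpha$.

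Several of our ingredients are borrowed:

- Symmetrization over a data-dependent set enlarged by a ghost sample appears in Foster et al. (2019) and Sachs et al. (2023).
- Passing from Gaussian width to Lipschitz images by generic chaining follows Maurer (2016).
- Mean width was used as a potential along descent curves by Manselli and Pucci (1991).
- Lemma 3.1 is an elementary Gaussian change of variables, in the spirit of the monotone shifts in Üstünel and Zakai (2000).
- The random convex function in Theorem 3.2 adapts the construction of Feldman (2016).

We have not found Lemma 3.2 in the literature.

## 6. Conclusions, Limitations, and Future Work

For smooth, strongly convex objectives, every rule for choosing the weights generalizes at the rate $\kappa G\sqrt{\log(2M)/n}$, and this rate is sharp over the class of rules. In this setting, conflict avoidance is compatible with the optimal population risk.

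**Limitations.** Theorem 3.2 uses a purpose-built rule and many objectives. For a particular algorithm or for small $M$, the dependence on $\kappa$ may be milder, as it can be in [CFYC] when $\gamma=O(1/T)$. The iteration count in Theorem 3.4 b) is large and has not been optimized. In Theorem 3.3 b), the product of step size and smoothness is bounded by an absolute constant, which may exceed one.

**Future work.** Two questions remain open here: the exact dependence on $\kappa$ for MGDA itself, and the best population risk attainable with data reuse on nonconvex objectives.

## Appendix A. Auxiliary Results

Gaussian width is monotone under inclusion and unchanged by taking convex hulls. It satisfies $w(\sum_ip_iK_i)=\sum_ip_iw(K_i)$ for Minkowski sums with $p_i\ge0$. We also use two published inequalities.

**Fact A.1** (Pinelis, 1994, Theorem 3.5). If $v_1,\dots,v_n$ are independent centered vectors in a Euclidean space with $\|v_i\|\le b$, then
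$$\mathbb P\Big(\Big\|\sum_iv_i\Big\|\ge u\Big)\le2e^{-u^2/(2nb^2)}.$$
Consequently $(\mathbb E\|\sum_iv_i\|^q)^{1/q}\le Cb\sqrt{nq}$ for $q\ge1$.

**Fact A.2** (Dirksen, 2015, Theorem 3.2, combined with the majorizing measure theorem in Talagrand, 2014, Theorem 2.4.1). Let $\Theta$ be a finite subset of a Euclidean space. Let $(X_\theta)_{\theta\in\Theta}$ be random vectors such that
$$\mathbb P\big(\|X_\theta-X_{\theta'}\|\ge ua\|\theta-\theta'\|\big)\le2e^{-u^2}\qquad\text{for all }u\ge0,\ \theta\ne\theta'.$$
Then for $q\ge1$,
$$\big(\mathbb E\max_\theta\|X_\theta\|^q\big)^{1/q}\le Ca\,w(\Theta)+5\max_\theta\big(\mathbb E\|X_\theta\|^q\big)^{1/q}.$$

By monotone convergence, Fact A.2 extends to continuous processes on bounded sets.

## Appendix B. Bounding the PS Generalization Error

### B.1 Proof of Theorem 3.1 – Upper bound

**Organization of proof.** Step 1 encloses $\mathcal K_T$ in a symmetric set. Step 2 bounds the width of that set by Lemma 3.2. Steps 3 and 4 convert the width into a bound on $\Gamma_T$. Step 5 treats data-dependent schedules.

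**Step 1: the enclosure.** Condition on the schedule $p$, which is independent of $S$. Let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$, and put $\Phi_{t,z,m}(x)=x-\alpha_t\nabla f_{z,m}(x)$. Define compact convex sets by

$$\mathcal H_0=\{x_0\},\qquad\mathcal H_{t+1}=\sum_{i=1}^np_{t,i}\operatorname{conv}\Big(\bigcup_{m=1}^M\ \bigcup_{z\in\{z_i,z_i'\}}\Phi_{t,z,m}(\mathcal H_t)\Big).\tag{B.1}$$

These sets do not change when any $z_i$ is exchanged with $z_i'$. The update (2.2) can be written as
$$x_{t+1}=\sum_ip_{t,i}\sum_m\lambda_{t+1,m}\Phi_{t,z_i,m}(x_t),$$
so $\mathcal K_t\subset\mathcal H_t$ by induction.

**Step 2: its width.** We first show by induction that

$$\mathcal H_t\subset\mathcal X\cap\{x:\|x-x_0\|\le G\tau_t\}.\tag{B.2}$$

Let $x\in\mathcal H_t$. The point $\Phi_{t,z,m}(x)$ lies on the segment from $x$ to $x-L^{-1}\nabla f_{z,m}(x)$, and so it lies in $\mathcal X$. The Lipschitz bound of Lemma 3.2 gives

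$$\|\Phi_{t,z,m}(x)-x_0\|\le(1-\alpha_t\mu)\|x-x_0\|+\|\Phi_{t,z,m}(x_0)-x_0\|\le G\tau_{t+1}.$$

Both properties are preserved by convex combinations, which proves (B.2).

Since $\mu\tau_t\le1$, it follows that $\|\nabla f_{z,m}(x)-\mu(x-x_0)\|\le2G$ on $\mathcal H_t$. Apply Lemma 3.2, with $N=2M$ and $B=2G$, to each summand of (B.1). This yields

$$w(\mathcal H_{t+1})\le(1-\alpha_t\mu)\,w(\mathcal H_t)+2\alpha_tG\sqrt{2\log(2M)}.$$

Comparing with the recursion for $\tau_t$, we obtain, for all $S$ and $S'$,

$$w(\mathcal H_T)\le2G\tau_T\sqrt{2\log(2M)}.\tag{B.3}$$

**Step 3: symmetrization.** Put $D_{i,m}=\nabla f_{z_i',m}-\nabla f_{z_i,m}$. For fixed $S$ and $x$,
$$\nabla f_m(x)-\nabla f_{S,m}(x)=\mathbb E_{S'}\,\frac1n\sum_iD_{i,m}(x).$$
The set $\mathcal K_T$ does not depend on $S'$ and is contained in $\mathcal H_T$. By Jensen's inequality,

$$\mathbb E\,\Gamma_T^q\le\mathbb E\max_{x\in\mathcal H_T,\,m}\Big\|\frac1n\sum_iD_{i,m}(x)\Big\|^q.$$

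Exchanging $z_i$ with $z_i'$ preserves the law of $(S,S')$, preserves $\mathcal H_T$, and changes the sign of $D_{i,m}$ for all $m$. Hence, with independent uniform signs $\sigma_i$,

$$\mathbb E\,\Gamma_T^q\le\mathbb E_{S,S'}\mathbb E_\sigma\max_{x\in\mathcal H_T,\,m}\|X_{x,m}\|^q,\qquad X_{x,m}:=\frac1n\sum_i\sigma_iD_{i,m}(x).\tag{B.4}$$

**Step 4: chaining.** Fix $S$ and $S'$. Index the process by $\theta(x,m)=(2Lx,4Ge_m)\in\mathbb R^{d+M}$, and call the index set $\Theta$. On $\mathcal H_T$, each $D_{i,m}$ is $2L$-Lipschitz and bounded in norm by $2G$. Treating the cases $m=m'$ and $m\ne m'$ separately gives

$$\|D_{i,m}(x)-D_{i,m'}(x')\|\le\|\theta(x,m)-\theta(x',m')\|.$$

By Fact A.1, the hypothesis of Fact A.2 holds with $a=\sqrt{2/n}$, and $(\mathbb E_\sigma\|X_{x,m}\|^q)^{1/q}\le CG\sqrt{q/n}$. Since $\Theta$ is a product set, $w(\Theta)\le2L\,w(\mathcal H_T)+4G\sqrt{2\log M}$. Therefore

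$$\Big(\mathbb E_\sigma\max_{x,m}\|X_{x,m}\|^q\Big)^{1/q}\le\frac C{\sqrt n}\Big(L\,w(\mathcal H_T)+G\sqrt{\log M}+G\sqrt q\Big).$$

Together with (B.3) and (B.4), this proves (3.2). Taking $q=1$ and using (2.1) and $L\tau_T\le\kappa$ gives (3.3).

**Step 5: data-dependent schedules.** Replace (B.1) by the convex hull of the images of $\mathcal H_t$ under all $2nM$ maps $\Phi_{t,z,m}$ with $z\in S\cup S'$. The resulting set is invariant under the exchanges and contains $\mathcal K_t$ for every schedule. Steps 2–4 apply with $N=2nM$ and with $\mathcal K_T$ replaced by its union over all schedules. ∎

### B.2 Proof of Theorem 3.2 – Lower bound

**Organization of proof.** We use $M-1$ deterministic objectives to steer the model to any one of many separated points. At each point, the gradient of the last objective records a coin flip. The algorithm goes to the point whose coin is most biased in the sample.

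Replacing each $f(x)$ by $a^2f(x/a)$ multiplies iterates, gradients and risks by $a$, and preserves $L$ and $\mu$. It therefore suffices to treat $G=14$. Put

$$\tau=\tau_T,\qquad N=M-1,\qquad k=\lfloor(L\tau/4)^2\rfloor,\qquad r=\tau/\sqrt k,\qquad\eta=2/L.$$

The hypotheses imply $k\ge\max\{1,(L\tau)^2/32\}$, $\ r\ge2\eta$, $\ \mu\le L/8$ and $N/(4k)\ge4N^{1/3}$.

**Step 1: the data.** A uniformly random $k$-subset of $[N]$ meets a given $k$-subset in more than $k/2$ elements with probability at most $2^k(k/N)^{k/2}$. Greedy selection therefore gives at least $(N/(4k))^{k/2}\ge2N^{k/6}$ subsets of size $k$ whose pairwise intersections have size at most $k/2$. Discarding at most one, we get a family $V$ of even size $2P\ge N^{k/6}$. The unit vectors $u_v=\mathbf 1_v/\sqrt k$, $v\in V$, have pairwise inner products at most $1/2$.

Split $V$ into $P$ pairs. A sample is a vector $z\in\{0,1\}^V$. Independently in each pair, one coordinate chosen by a fair coin equals $1$ and the other equals $0$.

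**Step 2: the objectives.** For $y\in\mathbb R^N$, let

$$\psi_z(y)=\max\Big(\{0\}\cup\{\langle u_v,y\rangle-r/2:z_v=1\}\Big),\qquad\phi_z(y)=\min_{y'}\Big\{\psi_z(y')+\frac{\|y-y'\|^2}{2\eta}\Big\}.$$

The Moreau envelope $\phi_z$ is convex, $1$-Lipschitz and $(L/2)$-smooth. Its gradient at $y$ equals $u$ exactly when $u\in\partial\psi_z(y-\eta u)$. We claim that

$$\nabla\phi_z(ru_v)=z_vu_v.\tag{B.5}$$

If $z_v=0$, then $\psi_z(ru_v)=0=\min\psi_z$, so $0\in\partial\psi_z(ru_v)$. If $z_v=1$, then at $(r-\eta)u_v$ the affine piece indexed by $v$ has value $r/2-\eta\ge0$, and all other pieces are nonpositive. So $u_v$ is a subgradient there. This proves (B.5).

On $x=(s,y)\in\mathbb R\times\mathbb R^N$, with $x_0=0$, define

$$f_{z,m}(x)=\frac\mu2\|x\|^2+6s-y_m\quad(m\le N),\qquad f_{z,M}(x)=\frac\mu2\|x\|^2+(1+6\mu\tau)s+\phi_z(y).$$

Assumptions 1 and 2 hold because $\mu+L/2\le L$. Every gradient is $\mu x$ plus a vector of norm at most $7$. So Assumption 3 holds with $G=14$ on the ball of radius $7/\mu$, or on $\mathbb R^M$ if $\mu=0$.

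**Step 3: the algorithm.** Let $\hat\pi_v$ be the sample mean of the coordinate $z_v$, and choose $v$ minimizing it. The pairing ensures that $\hat\pi_v\le1/2$. At every iteration, put weight $1/k$ on each objective $m\in v$. Then $x_T=(-6\tau,ru_v)$.

Let $\omega=\mu r\in[0,1/2]$ and $b(\pi)=(1,(\omega+\pi)u_v)$. At $x_T$, the first $N$ gradients are $a_m=(6(1-\mu\tau),\ \omega u_v-e_m)$. By (B.5), the last objective has population gradient $b(1/2)$ and empirical gradient $b(\hat\pi_v)$. For every $m\le N$,

$$\langle a_m,b(1/2)\rangle\ge3-1=2\ge\|b(1/2)\|^2.$$

So $b(1/2)$ is the shortest vector in the convex hull of the population gradients, and $R_{\rm pop}(x_T)=\|b(1/2)\|$. Also $R_{\rm opt}(x_T)\le\|b(\hat\pi_v)\|$. Both norms are at most $\sqrt2$, and hence

$$R_{\rm gen}(x_T)\ge\frac{(1/2-\hat\pi_v)(2\omega+1/2+\hat\pi_v)}{\|b(1/2)\|+\|b(\hat\pi_v)\|}\ge\frac{1/2-\hat\pi_v}6=\frac{\max_{j\le P}|W_j|}{12n}.$$

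Here $W_1,\dots,W_P$ are independent sums of $n$ uniform signs, one for each pair.

**Step 4: the largest bias.** Let $\ell=\min\{n,\lfloor\log_2(2P)\rfloor\}$, and split each $W_j$ into $\ell$ blocks of at least $n/(2\ell)$ terms. Write each block sum as its absolute value times an independent uniform sign. By Khintchine's inequality, each absolute value has mean at least $\sqrt{n/(4\ell)}$.

For a given $j$, all $\ell$ signs agree with probability $2^{1-\ell}\ge1/P$. With probability at least $1/2$, this happens for some $j$. The first such $j$ is independent of the absolute values, so $\mathbb E\max_j|W_j|\ge\sqrt{n\ell}/4$.

We conclude that $\mathbb E\,R_{\rm gen}(x_T)\ge\sqrt{\ell/n}/48$. Since $\log(2P)\ge(k/6)\log N\ge c(L\tau)^2\log M$, the theorem follows. ∎

### B.3 Proof of Theorem 3.3 – The nonconvex case

**a)** Condition on the indices drawn by MoDo and on the corresponding samples, of which there are at most $3T$. This determines $x_T$. In the average
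$$\frac1n\sum_i\big(\nabla f_{z_i,m}(x_T)-\nabla f_m(x_T)\big),$$
the drawn samples contribute at most $6GT/n$ in norm. The remaining terms are independent, centered and bounded by $2G$. By Fact A.1 and a union bound over $m$, the expected maximum of their contribution is at most $CG\sqrt{\log(2M)/n}$. Now use (2.1).

**b)** Take all $M$ objectives equal to one function $f_z$, so that $x_{t+1}=x_t-\alpha\nabla f_{z_{t,3}}(x_t)$. Let $z$ be uniform on $[N]$, with $N=10nT$.

Use one coordinate vector $e_v$ for each word $v$ of length at most $T$ over $[N]$, including the empty word $\varnothing$. Define points by $y_\varnothing=x_0=0$ and $y_{vz}=y_v+\alpha e_{vz}$. They are at least $\alpha$ apart. Prescribe the gradients

$$g_{z,v}=-e_{vz}\quad\text{if }|v|<T,\qquad g_{z,v}=\mathbf 1\{z\text{ does not occur in }v\}\,e_\varnothing\quad\text{if }|v|=T.$$

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/9,\infty)$, and set

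$$f_z(x)=\sum_v\langle g_{z,v},x-y_v\rangle\,\chi\big(\|x-y_v\|^2/\alpha^2\big).$$

The summands have disjoint supports. Hence $f_z$ is $C$-Lipschitz and $(C/\alpha)$-smooth, and $\nabla f_z(y_v)=g_{z,v}$.

MoDo ends at $y_v$, where $v=z_{0,3}\cdots z_{T-1,3}$. Let $I\subset[n]$ be the set of indices of these draws. Then $R_{\rm pop}(x_T)\ge1-T/N$ and $R_{\rm opt}(x_T)\le1-|I|/n$. Therefore

$$\mathbb E\,R_{\rm gen}(x_T)\ge1-\Big(1-\frac1n\Big)^T-\frac1{10n}\ge\Big(1-\frac1e-\frac1{10}\Big)\min\Big\{1,\frac Tn\Big\}.$$

Rescaling as in Appendix B.2 gives Lipschitz constant $G$. ∎

## Appendix C. Bounding the Optimization Error and the CA Distance

We prove Lemma 3.3, following [CFYC]. Put $Q_t=\nabla F_S(x_t)$ and $A_t=Q_t^\top Q_t+\rho I$. The iterates stay in $\mathcal X$. The stochastic direction in the weight update therefore has norm at most $B_\rho$, and its conditional mean is $A_t\lambda_t$.

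Projection is nonexpansive, so $\|\lambda_{t+1}-\lambda_t\|\le\gamma B_\rho$. For the same reason, any $\lambda\in\Delta^M$ determined before the draws of iteration $t$ satisfies

$$\mathbb E_A\|\lambda_{t+1}-\lambda\|^2\le\mathbb E_A\|\lambda_t-\lambda\|^2-2\gamma\,\mathbb E_A\langle\lambda_t-\lambda,A_t\lambda_t\rangle+\gamma^2B_\rho^2.\tag{C.1}$$

**Optimization error.** Sum (C.1) with $\lambda=\lambda_0$, and use $\langle\lambda_t-\lambda_0,\lambda_t\rangle\ge-1$. This gives

$$\sum_{t<T}\mathbb E_A\|Q_t\lambda_t\|^2\le\sum_{t<T}\mathbb E_A\langle Q_t\lambda_0,Q_t\lambda_t\rangle+T\Big(\rho+\frac{\gamma B_\rho^2}2\Big).$$

The function $F_S(\cdot)\lambda_0$ is $L$-smooth, and its value at $x_0$ exceeds its minimum by at most $G^2/(2\mu)$. The draw $z_{t,3}$ is independent of $(x_t,\lambda_{t+1})$. Summing the descent inequality therefore gives

$$\sum_{t<T}\mathbb E_A\langle Q_t\lambda_0,Q_t\lambda_{t+1}\rangle\le\frac{G^2}{2\mu\alpha}+\frac{T\alpha LG^2}2.$$

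Finally, $|\langle Q_t\lambda_0,Q_t(\lambda_{t+1}-\lambda_t)\rangle|\le\sqrt MG^2\cdot\gamma B_\rho\le\gamma B_\rho^2$. These three bounds prove (3.4).

**CA weight distance.** Write $\lambda_t^*=\lambda_\rho^*(x_t)$. Its optimality condition is $\langle\lambda-\lambda_t^*,A_t\lambda_t^*\rangle\ge0$ for all $\lambda\in\Delta^M$. Since $A_t\succeq\rho I$, taking $\lambda=\lambda_t^*$ in (C.1) gives

$$\mathcal E_{\rm caw}(t)\le(1-2\gamma\rho)\,\mathbb E_A\|\lambda_t-\lambda_t^*\|^2+\gamma^2B_\rho^2.$$

Because $\|x_t-x_{t-1}\|\le\alpha G$, every entry of $A_t-A_{t-1}$ has absolute value at most $2LG^2\alpha$. Adding the optimality conditions at times $t$ and $t-1$ yields

$$\rho\|\lambda_t^*-\lambda_{t-1}^*\|\le\|(A_t-A_{t-1})\lambda_{t-1}^*\|\le2\sqrt MLG^2\alpha.$$

The simplex has diameter at most $\sqrt2$, so $\|\lambda_t-\lambda_t^*\|^2\le\|\lambda_t-\lambda_{t-1}^*\|^2+3\|\lambda_t^*-\lambda_{t-1}^*\|$. Hence, for $t\ge1$,

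$$\mathcal E_{\rm caw}(t)\le(1-2\gamma\rho)\,\mathcal E_{\rm caw}(t-1)+\gamma^2B_\rho^2+\frac{6\sqrt MLG^2\alpha}\rho.$$

Iterating from $\mathcal E_{\rm caw}(0)\le2$ proves (3.5). ∎
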